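# Clustering under the Spectral Norm: A Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

When a data matrix is approximated by one of rank $k$, a single solution is optimal under every unitarily invariant norm. When it is approximated by one with $k$ distinct rows, the norm matters. The Frobenius norm gives $k$-means, while the spectral norm gives the largest within-cluster variance in any direction, the basic parameter in the theory of spectral clustering. For the latter objective, the best polynomial-time ratio in the literature is, to our knowledge, $O(\sqrt k)$. In this paper, we show that the right ratio is $\Theta(\sqrt{\log k/\log\log k})$. We give a randomized algorithm that attains it on every input with at most $k$ clusters, and we prove that beating it by more than a constant factor is NP-hard. In particular, no constant-factor approximation exists unless P = NP.

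## 1 Introduction

Two standard summaries of a data matrix $A$ are a matrix of rank $k$, as in principal component analysis (PCA), and a matrix $C$ with $k$ distinct rows, as in clustering. For the first, the truncated singular value decomposition (SVD) is optimal under all unitarily invariant norms (Eckart and Young, 1936; Mirsky, 1960). The second is well understood under the Frobenius norm, where it is the $k$-means problem and has constant-factor approximations (Kanungo et al., 2004).

In high dimension, however, the Frobenius norm adds up noise from all directions, whereas the separability of two clusters depends on the spread along one. Deterministic analyses of mixture learning are therefore stated in terms of the *spectral* norm of $A-C$ (Kannan and Vempala, 2009; Kumar and Kannan, 2010; Awasthi and Sheffet, 2012). This norm is also the worst error made on a unit linear feature when points are replaced by their centers. It is natural to ask how well it can be minimized, and in particular whether a constant factor is possible.

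The standard algorithm runs $k$-means after PCA. The analysis in the works above gives the ratio $O(\sqrt k)$, the cost of passing between the two norms on a matrix of rank $2k$. Algorithms for minimum-norm clustering (Chakrabarty and Swamy, 2019) handle symmetric norms of the vector of distances, which ignore the directions of the residuals. Closer in spirit is socially fair clustering, which minimizes the largest cost over finitely many groups of points (Bhattacharya et al., 2014; Makarychev and Vakilian, 2021). There each point can simply use its nearest center. Under the spectral norm, even the assignment to given centers is a global problem.

One step of our proof uses a result of Yu and Schuurmans (2011) on subspace clustering. They solved the self-expression problem $A\approx ZA$ under general unitarily invariant norms, and found that penalizing the trace norm of $Z$, like penalizing its rank, acts on each singular value separately. We apply this with $Z$ a fractional clustering. It shows that any part of the data served by $s$ fractional centers is essentially $2s$-dimensional. In Section 2 we state the threshold, together with the rounding result that uses this observation.

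In Section 3 we obtain the algorithm. The main difficulty is to use no more than $k$ clusters, since the natural semidefinite relaxation has gap $\sqrt k$. We strengthen the relaxation adaptively, using clusters that the rounding itself discovers.

**Notations:** The rows of $A\in\mathbb R^{n\times d}$ are the points $a_1,\dots,a_n$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the spectral, Frobenius and trace norms, and $A_{(k)}$ for the rank $k$ truncation. For a vector $v$, $|v|$ is its length and $[v]:=vv^\top$. We often use $[v_1+\dots+v_p]\preceq p\sum_t[v_t]$. For index sets, $P(S,T):=\sum_{i\in S,j\in T}P_{ij}$. All constants in $O(\cdot)$ are absolute, and
$$\beta=\beta(k):=\frac{\log(k+16)}{\log\log(k+16)}.$$
As is customary, we treat SVDs and semidefinite programs as exactly solvable in polynomial time. The longer proofs are in the appendix.

## 2 Main Results

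The problem is to approximate
$$\mathrm{OPT}:=\min\{\|A-C\|:\ C\text{ has at most }k\text{ distinct rows}\}.\tag{1}$$
The *partition matrix* $Z$ of a partition has $Z_{ij}=1/|S|$ if $i,j$ lie in the same part $S$, and $Z_{ij}=0$ otherwise. It is an orthogonal projection whose rank and trace norm both equal the number of parts. If $C$ is constant on the parts, then $A-ZA=(I-Z)(A-C)$. Hence (1) minimizes $\|A-ZA\|$ over partition matrices of trace norm at most $k$.

For unrestricted $Z$, closed forms are known.

**Theorem 1.** *Let $\sigma_i$ be the nonzero singular values of $A$.*

*(a) $A_{(k)}$ minimizes $\|A-C\|$ over all $C$ of rank at most $k$.*

*(b) $\min\{\|Z\|_{\rm tr}:\|A-ZA\|\le1\}=\sum_i(1-1/\sigma_i)_+$.*

Part (a) is due to Mirsky (1960). Part (b) is the constrained form of a case of Corollary 3 of Yu and Schuurmans (2011). To see it, write $Z$ in the left singular basis of $A$. Feasibility forces $Z_{ii}\ge1-1/\sigma_i$, deleting off-diagonal entries does not increase the trace norm, and the diagonal matrix with entries $(1-1/\sigma_i)_+$ is feasible.

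For partition matrices, a good solution under one norm can be poor under another.

**Example 1.** Take $2m$ pairs of points in $\mathbb R^{m+1}$, with different pairs very far apart, and let $k=3m$. In $m$ of the pairs the difference is $e_1$. In the others it is $\ell e_2,\dots,\ell e_{m+1}$, with $\ell>1$. Any reasonable clustering merges at least $m$ pairs. PCA changes nothing, and $k$-means merges the pairs of the first kind. Its squared spectral cost is $m/2$, against $\ell^2/2$ for the second kind. With $\ell=2$, the standard algorithm thus loses $\Omega(\sqrt k)$. With $\ell=m^{1/4}$, every clustering loses $\Omega(k^{1/4})$ in one of the two norms.

Our two theorems determine the approximability of (1) up to a constant factor.

**Theorem 2.** *There is a randomized polynomial-time algorithm that, given $A$ and $k$, finds with high probability a matrix $C$ with at most $k$ distinct rows and*
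$$\|A-C\|\le O\big(\sqrt{\beta(k)}\big)\cdot\mathrm{OPT}.$$

**Theorem 3.** *There is an absolute constant $c>0$ such that it is NP-hard to approximate $\mathrm{OPT}$ within a factor $c\sqrt{\beta(k)}$, even for integer matrices with polynomially bounded entries.*

Theorem 3 also excludes randomized algorithms, unless NP $\subseteq$ BPP.

Theorem 1(b) enters through soft clusterings. A *soft clustering* is a row-stochastic matrix $F$, with one row per point, together with a center $u_c$ for each column $f_c$. We call the columns *clusters* and discard zero columns. The *scatter* of $F$ is
$$D(F):=\sum_{i,c}F_{ic}[a_i-u_c],$$
and its *radius* is the largest $|a_i-u_c|$ with $F_{ic}>0$. For an ordinary clustering, $\|D(F)\|=\|A-C\|^2$.

**Proposition 1.** *Let $X$ be a soft clustering with $\|D(X)\|\le1$, and put $s:=\sum_j\max_iX_{ij}$. In polynomial time one can find a soft clustering of the same points with $O(s)$ clusters, scatter of norm $O(1)$, and radius $O(1)$.*

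**Remark 1.** The bound involves neither $k$ nor the dimension. We will apply it to subsets of the data where $s$ is far smaller than $k$ and no actual clustering with $O(s)$ parts is known. A rank bound is then unavailable, but a trace norm bound is, and Theorem 1(b) shows that this suffices.

The factor lost in the number of clusters cannot simply be removed.

**Example 2.** Take $k$ copies of each of $e_1,\dots,e_{k+1}$. Theorem 1(a) gives $\mathrm{OPT}\ge\sqrt k$. Let $Z$ be the partition matrix of the $k+1$ groups, and let $P=(1-\frac1k)Z+\frac1{kn}\mathbf 1\mathbf 1^\top$. Then $P$ is positive semidefinite and doubly stochastic, $\operatorname{tr}P=k$, and $A^\top(I-P)A\preceq I$. So the spectral version of the relaxation of Peng and Wei (2007) has gap at least $\sqrt k$.

## 3 The Clustering Algorithm

We may assume that $A$ has more than $k$ distinct rows. Then $\mathrm{OPT}$ lies between half the least nonzero distance and $\sqrt n$ times the diameter. By trying polynomially many scalings and keeping the best output, we may assume $\frac12\le\mathrm{OPT}\le1$. A run is abandoned if one of its programs is infeasible or it exceeds the iteration bound proved below.

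Replacing $A$ by its projection $A_{(k)}$ does not increase $\mathrm{OPT}$, and by Theorem 1(a) it changes the error of any solution by at most 1. So assume $d\le k$ and $\mathrm{OPT}\le1$. Our goal is a clustering with at most $k$ clusters and scatter of norm $O(\beta)$.

### 3.1 The Relaxation

For a nonnegative matrix $W$, put $\mathcal E(W):=\sum_{i,j}W_{ij}[a_i-a_j]$. If $P$ is symmetric and doubly stochastic, then $\mathcal E(P)=2A^\top(I-P)A$.

Let $\mathcal T$ be a family of disjoint nonempty sets of points, with union $H$. Define $\mathcal R(\mathcal T)$ as the set of symmetric doubly stochastic $P$ for which there are nonnegative numbers $x_{ij},y_j,z_T$ and nonnegative matrices $W_T$ satisfying the following.

- **(R0)** $\mathcal E(P)\preceq2I$, and $P_{ij}=0$ whenever $|a_i-a_j|>2$.
- **(R1)** For each $i\notin H$: $x_{ij}\le\min(P_{ij},y_j)$ for all $j$, and $\sum_jx_{ij}+2P(i,H)\ge1$.
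- **(R2)** For each $T\in\mathcal T$: $W_T\le P$ entrywise, and $W_T$ is supported on $T\times T^c$. Its row and column sums are at most $z_T$, its entries total at least $z_T|T|/2$, and $\mathcal E(W_T)\preceq2z_TI$.
- **(R3)** $|\mathcal T|+\sum_jy_j\le k+\sum_Tz_T$.

This set is convex. The variable $z_T$ is the extent to which $T$ is dissolved, $W_T$ says where its points go, and $y$ pays for additional clusters. The last condition in (R2) says that a set may be dissolved fractionally only if it could be dissolved entirely at bounded cost. This is what fails in Example 2.

**Lemma 1.** *The matrix $P^\star$ of an optimal partition lies in $\mathcal R(\mathcal T)$ for every $\mathcal T$.*

**Proof:** Since $\mathrm{OPT}\le1$, we have $\mathcal E(P^\star)\preceq2I$, and every point is within distance 1 of its centroid. This gives (R0).

Say that $T$ *owns* an optimal part $S$ if $|S\cap T|>|S|/2$. For each unowned $S$, put $y_j=x_{ij}=1/|S|$ for $j\in S$ and $i\in S\setminus H$. For each $T$ that owns nothing, put $z_T=1$ and let $W_T$ be the restriction of $P^\star$ to $T\times T^c$. Set all other variables to zero.

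Points in owned parts have $P^\star(i,H)>\frac12$, so (R1) holds. If $T$ owns nothing, then $P^\star(i,T^c)\ge\frac12$ for all $i\in T$, so (R2) holds. Each part has at most one owner, so at most $k-(|\mathcal T|-\sum_T z_T)$ parts are unowned. This is (R3). ∎

### 3.2 Rounding

For a nonzero $f\in[0,1]^n$, define its *leak* under $P$ by
$$\ell_P(f):=1-\frac{f^\top Pf}{\mathbf 1^\top f}.$$
In particular, $\ell_P(\mathbf 1_T)=P(T,T^c)/|T|$. The *overlap* of two points $i,i'$ is $\sum_j\min(P_{ij},P_{i'j})$.

Fix a small absolute constant $\gamma\le1/1600$, specified in Appendix B.2. A nonempty set is a *core* of $P$ if its leak is at most $\gamma$ and all its pairs have overlap at least $\frac14$. It is a *strict core* if the same holds with $\gamma/2$ and $\frac13$.

**Proposition 2.** *Suppose $P\in\mathcal R(\mathcal T)$ and every member of $\mathcal T$ is a core of $P$. In polynomial time one can do one of the following:*

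*(i) find a strict core of $P$ disjoint from $H$;*

*(ii) sample a clustering that, with probability at least $1/100$, has at most $k$ clusters and scatter of norm $O(\beta)$.*

The algorithm alternates between rounding and adding constraints, in the manner of the round-or-cut method (Carr et al., 2000). It keeps a list $\mathcal L$ of families, and $P$ always denotes the point of least Frobenius norm in $\bigcap_{\mathcal T'\in\mathcal L}\mathcal R(\mathcal T')$. Let $\delta:=\gamma/(4\sqrt n)$.

1. Set $\mathcal T=\emptyset$ and $\mathcal L=\{\emptyset\}$. Compute $P$ and set $P_0=P$.
2. Apply Proposition 2. In case (ii), sample repeatedly and return the best clustering with at most $k$ clusters.
3. In case (i), add the new set to $\mathcal T$, add the enlarged $\mathcal T$ to $\mathcal L$, and recompute $P$.
4. If $\|P-P_0\|_F>\delta$, reset $\mathcal T=\emptyset$ and $P_0=P$. Go to step 2.

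**Proof of Theorem 2:** By Lemma 1 every program is feasible, and $\|P\|_F^2\le\|P^\star\|_F^2\le k$.

At step 2 we have $P\in\mathcal R(\mathcal T)$. Each $T\in\mathcal T$ was found since the last reset, so it is a strict core of some $P'$ with $\|P-P'\|_F\le2\delta$. Passing from $P'$ to $P$ changes its leak by at most $2\delta\le\gamma/2$, and changes overlaps by at most $4\delta\sqrt n=\gamma$. Hence $T$ is a core of $P$, and Proposition 2 applies.

The feasible sets are convex and decreasing, so the minimality of $P_0$ gives
$$\|P\|_F^2\ge\|P_0\|_F^2+\|P-P_0\|_F^2.$$
There are therefore at most $k/\delta^2=O(kn)$ resets. Between resets at most $n$ disjoint sets are added. Thus case (ii) occurs within $O(kn^2)$ iterations, each of which solves a semidefinite program of polynomial size. ∎

## 4 Conclusion

We have shown that the approximation threshold of clustering under the spectral norm is $\Theta(\sqrt{\log k/\log\log k})$. The closed form for trace norm self-expression gives a local dimension reduction, and an adaptively strengthened relaxation keeps the number of clusters at $k$. Our constants are large, and the algorithm is not meant to be practical. We leave open the thresholds for other unitarily invariant norms, notably the trace norm.

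# Appendix

## A Preliminaries

The matrix Chernoff bound (Tropp, 2012) concerns independent $d\times d$ matrices $0\preceq Y_t\preceq RI$ with $\|\sum_t\mathbb EY_t\|\le\mu$. It states that $\Pr(\|\sum_t Y_t\|\ge\tau)\le d(e\mu/\tau)^{\tau/R}$ for $\tau\ge\mu$. We use the following consequence.

**Lemma 2.** *If $d\le k$ and $R,\mu=O(1)$, then $\|\sum_t Y_t\|=O(\beta)$ with probability at least $0.99$.*

The next lemma is the column selection argument of Kashin and Tzafriri, in the algorithmic form of Tropp (2009).

**Lemma 3.** *Let $v_1,\dots,v_m$ be i.i.d. with $|v_1|\le2$ and $m\,\mathbb E(v_1v_1^\top)\preceq4I$. One can compute a set of retained indices such that $\|\sum_{t\text{ retained}}[v_t]\|\le60000$ always, and at least $0.9m$ indices are retained with probability at least $0.9$.*

**Proof:** Let
$$\xi:=\max_{\epsilon\in\{\pm1\}^m}\Big|\sum_t\epsilon_tv_t\Big|=\sup_{|x|\le1}\sum_t|\langle v_t,x\rangle|.$$
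For fixed $x$, each summand has mean at most $2/\sqrt m$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give, with random signs,
$$\mathbb E\xi\le2\sqrt m+2\,\mathbb E\Big|\sum_t\epsilon_tv_t\Big|\le6\sqrt m.$$
So $\xi\le60\sqrt m$ with probability at least $0.9$.

Let $\Gamma$ be the Gram matrix of the $v_t$, and minimize $\sum_t\lambda_t$ subject to $\operatorname{diag}(\lambda)\succeq\Gamma$. By the dual form of the $\pi/2$ theorem (Nesterov, 1998), the minimum is at most $\frac\pi2\max_\epsilon\epsilon^\top\Gamma\epsilon=\frac\pi2\xi^2$. Retain the indices with $\lambda_t\le60000$. Their Gram matrix has norm at most $60000$. If $\xi\le60\sqrt m$, then $\sum_t\lambda_t\le6000m$, so at most $0.1m$ indices are lost. ∎

The last lemma removes leaky clusters deterministically.

**Lemma 4.** *Let $F$ be a soft clustering, $Q$ a symmetric doubly stochastic matrix, and $\mathcal B$ a set of clusters with $\ell_Q(f_c)\ge\eta$. One can remove at least $|\mathcal B|/4$ members of $\mathcal B$, splitting each among the remaining clusters, so that the result $F'$ satisfies*
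$$D(F')\preceq(2+48/\eta)D(F)+(24/\eta)\mathcal E(Q).$$
*If $Q$ is supported on pairs at distance at most 2, a radius $\rho$ becomes at most $3\rho+2$.*

**Proof:** Let $m_c=\mathbf 1^\top f_c$, and say that $c$ sends weight $w_{cc'}=f_c^\top Qf_{c'}$ to $c'$. Each $c\in\mathcal B$ sends at least $\eta m_c$ to other clusters. Order all clusters. After reversing the order if necessary, a subset $\mathcal B'$ containing at least half of $\mathcal B$ has every member $c$ sending at least $\eta m_c/2$ to later clusters.

Color $\mathcal B'$ with two colors from last to first, giving each cluster the color to which it sends less weight among those already colored. Remove the larger color class $\mathcal K$. Each $c\in\mathcal K$ sends at least $\eta m_c/4$ outside $\mathcal K$. Split $f_c$ among the clusters $c'\notin\mathcal K$ in proportions $q_{cc'}\propto w_{cc'}$, so that $m_cq_{cc'}\le4w_{cc'}/\eta$. Then
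$$D(F')\preceq2D(F)+\frac8\eta\sum_{c,c'}\sum_{i,j}F_{ic}Q_{ij}F_{jc'}[u_c-u_{c'}].$$
Write $u_c-u_{c'}=(u_c-a_i)+(a_i-a_j)+(a_j-u_{c'})$. This bounds the last sum by $6D(F)+3\mathcal E(Q)$. Under the support assumption, it also gives $|u_c-u_{c'}|\le2\rho+2$ whenever $w_{cc'}>0$. ∎

## B Proofs

### B.1 Proof of Proposition 1

Let $v_j$ be the centers of $X$ and let $y_j=\max_iX_{ij}$. Note that $s\ge1$.

*Step 1: reducing the dimension.* Put $Q=X\operatorname{diag}(X^\top\mathbf 1)^{-1}X^\top$. This matrix is positive semidefinite and doubly stochastic, and $\|Q\|_{\rm tr}=\operatorname{tr}Q\le\sum_jy_j=s$. The matrix $A^\top(I-Q)A$ is the scatter of $X$ about its centroids, so it is at most $D(X)\preceq I$. Hence $\mathcal E(Q)\preceq2I$. Since $(I-Q)^2\preceq I-Q$, also $\|A-QA\|\le1$.

By Theorem 1(b), fewer than $2s$ singular values of $A$ exceed 2. Project the points and centers onto the corresponding right singular vectors, which preserves the hypotheses. Undoing the projection of the points turns a scatter $D$ into at most $2D+8I$ and adds at most 2 to the radius. The case of dimension zero is trivial, so assume $1\le d\le2s$.

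*Step 2: halving the scatter.* We claim that if $\|D(F)\|\le K$ and $K\ge16$, then adding at most $1600s$ clusters achieves norm at most $K/2$. We use the barrier of Batson et al. (2012), with updates of arbitrary rank as in de Carli Silva et al. (2016).

Let $\phi=16s/K$. For the current scatter $D$, define $\omega>\|D\|$ by $\operatorname{tr}G=\phi$, where $G=(\omega I-D)^{-1}$. Since $d/\phi\le K/8$, initially $\omega\le9K/8$. We show that while $\omega\ge K/2$, one new cluster lowers $\omega$ by at least $\theta:=K/(2500s)$. This proves the claim.

Let $D_i=\sum_cF_{ic}[a_i-u_c]$, and define
$$\Delta_j^-=\sum_i\frac{X_{ij}}{y_j}D_i,\qquad\Delta_j^+=\sum_i\frac{X_{ij}}{y_j}[a_i-v_j],$$
$$g_j=\tfrac23\langle G^2,\Delta_j^-\rangle-2\langle G^2,\Delta_j^+\rangle,\qquad h_j=1+8\langle G,\Delta_j^++\Delta_j^-\rangle.$$
We have $\sum_jy_j\Delta_j^-=D$ and $\sum_jy_j\Delta_j^+\preceq I$. By Cauchy–Schwarz, $\phi\le(d/\phi)\operatorname{tr}G^2$, so
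$$\langle G^2,D\rangle=\omega\operatorname{tr}G^2-\phi\ge\tfrac{3K}8\operatorname{tr}G^2.$$
Using $K\ge16$, we obtain
$$\sum_jy_jg_j\ge\tfrac K8\operatorname{tr}G^2,\qquad\sum_jy_jh_j\le s+8\phi(1+\omega)\le153s.$$
Thus some $j$ has $g_j/h_j\ge K\operatorname{tr}G^2/(1224s)\ge2\theta\operatorname{tr}G^2$.

Let every point $i$ move the fraction $X_{ij}/(y_jh_j)\le1$ of its mass to a new cluster centered at $v_j$. The new scatter $D'$ satisfies
$$(\omega-\theta)I-D'=G^{-1}-M^++M^-,\qquad M^+=\Delta_j^+/h_j+\theta I,\quad M^-=\Delta_j^-/h_j.$$
Since $\langle G,M^\pm\rangle\le\frac14$, we have $0\preceq G^{1/2}M^\pm G^{1/2}\preceq\frac14I$. In particular the displayed matrix is positive definite, and it is the average of the positive definite matrices $G^{-1}-2M^+$ and $G^{-1}+2M^-$.

For $0\le x\le\frac14$ we have $(1-2x)^{-1}\le1+4x$ and $(1+2x)^{-1}\le1-\frac43x$. Convexity of the trace of the inverse now gives
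$$\operatorname{tr}\big((\omega-\theta)I-D'\big)^{-1}\le\phi+2\langle G^2,M^+\rangle-\tfrac23\langle G^2,M^-\rangle=\phi+2\theta\operatorname{tr}G^2-\frac{g_j}{h_j}\le\phi.$$
So the new value of $\omega$ is at most $\omega-\theta$.

*Step 3: keeping the count bounded.* Start with one cluster at the mean. Suppose the current $F$ has $N\le102400s$ clusters and $K:=\|D(F)\|>16$. Since $F\operatorname{diag}(F^\top\mathbf 1)^{-1}F^\top\preceq I$,
$$\sum_c(1-\ell_Q(f_c))=\operatorname{tr}\big(QF\operatorname{diag}(F^\top\mathbf 1)^{-1}F^\top\big)\le s.$$
If $N\ge4s$, at least half the clusters therefore have leak at least $\frac12$. In that case Lemma 4 removes at least $N/8$ of them, leaving norm at most $98K+96\le128K$. In either case at most $89600s$ clusters remain.

Eight applications of Step 2 now reach norm $K/2$ with at most $102400s$ clusters. The initial norm is at most $n$ times the squared diameter, so polynomially many repetitions give $\|D(F)\|\le16$.

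*Step 4: bounding the radius.* Now $\sum_i\operatorname{tr}D_i\le32s$. Give each of the at most $64s$ points with $\operatorname{tr}D_i>\frac12$ its own cluster, centered at itself. Every other point has at least half its mass on centers within distance 1. Keep only that mass and renormalize, which at most doubles the scatter. ∎

### B.2 Proof of Proposition 2

Take variables witnessing $P\in\mathcal R(\mathcal T)$, and put $r=\sum_jy_j$ and $\zeta=\sum_Tz_T$.

*Step 1: an initial soft clustering $F$.* There are three kinds of points.

First, assign each core $T$ to a cluster, also called $T$, centered at its centroid $u_T$. Let $E_i=\sum_jP_{ij}[a_i-a_j]$. For $i,i'\in T$, the overlap condition gives $|a_i-a_{i'}|\le4$ and
$$[a_i-a_{i'}]\preceq4\sum_j\min(P_{ij},P_{i'j})[a_i-a_{i'}]\preceq8(E_i+E_{i'}).$$
The scatter of $T$ is $\frac1{2|T|}\sum_{i,i'\in T}[a_i-a_{i'}]\preceq8\sum_{i\in T}E_i$. So the cores have total scatter at most $16I$ and radius at most 4.

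Second, for $i\notin H$ with $P(i,H)\ge\frac14$, put $F_{iT}=P(i,T)/P(i,H)\le4P(i,T)$. These points have radius at most 6 and scatter at most
$$\sum_i\sum_T\sum_{j\in T}8P_{ij}\big([a_i-a_j]+[a_j-u_T]\big)\preceq144I.$$

Third, let $V$ be the set of remaining points. By (R1), $\sum_jx_{ij}>\frac12$ for $i\in V$. Normalizing these rows gives a soft clustering $X$ of $V$ with centers $a_j$, with $X_{ij}\le2y_j$ and scatter at most $4I$. Apply Proposition 1 after rescaling by 2. This covers $V$ by $N\le C_0r$ clusters, which we call *new*. Here $C_0\ge1$ is absolute, and $N=0$ if $V$ is empty.

Altogether, $F$ has radius $O(1)$ and scatter of norm $O(1)$. Moreover,
$$\sum_{j\notin T}F_{jT}\le4P(T^c,T)\le4\gamma|T|.\tag{2}$$
Since $C_0$ does not depend on $\gamma$, we may now fix
$$\Lambda=16C_0,\qquad\gamma=\frac1{100\Lambda},\qquad\eta=\frac\gamma{1000}.$$

*Step 2: the case $\zeta\le r/4$.* While the number $N$ of new clusters exceeds $3r/4$ and at least $N/9$ of them have leak at least $\eta$ under $P$, apply Lemma 4 to those clusters with $Q=P$. Each application multiplies $N$ by at most $35/36$, so there are $O(1)$ applications. The scatter and radius remain $O(1)$, and the new clusters remain supported on $V$.

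Suppose the loop ends with $N\le3r/4$. Then $|\mathcal T|+N\le|\mathcal T|+r-\zeta\le k$ by (R3). Let each point choose a cluster independently according to its row of $F$. Lemma 2 gives outcome (ii).

Otherwise, more than $8N/9>2r/3$ new clusters $f$ have leak below $\eta$. Their sets $J=\{j:f_j>\frac12\}\subseteq V$ are disjoint, so one of them has $\sum_{j\in J}y_j\le\frac32$. Fix this $f$ and let $m=\mathbf 1^\top f$. We claim that
$$T':=\{i\in J:P(i,J)\ge0.98\}$$
is a strict core.

Since $f^\top Pf\le|f|^2$, we have $\sum_if_i(1-f_i)\le\eta m$, and hence $\|f-\mathbf 1_J\|_1\le2\eta m$. The function $g\mapsto\mathbf 1^\top g-g^\top Pg$ has all partial derivatives in $[-1,1]$ on the unit cube, and equals $P(S,S^c)$ at $g=\mathbf 1_S$. It follows in turn that
$$P(J,J^c)\le3\eta m,\qquad|J\setminus T'|\le150\eta m,\qquad P(T',T'^c)\le153\eta m.$$
Also $|T'|\ge(1-152\eta)m\ge m/2$. So $T'$ is nonempty and has leak at most $306\eta\le\gamma/2$.

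For $i\in T'$ we have $P(i,H)\le P(i,J^c)\le0.02$. Then (R1) gives $\sum_jx_{ij}\ge0.96$, and so $\sum_{j\in J}x_{ij}\ge0.94$. Any $i,i'\in T'$ therefore have overlap at least
$$\sum_{j\in J}\min(x_{ij},x_{i'j})\ge\sum_{j\in J}(x_{ij}+x_{i'j}-y_j)\ge0.38.$$
This gives outcome (i).

*Step 3: the case $\zeta>r/4$.* We use $F$ from Step 1. By (R3), its number of clusters exceeds $k$ by
$$\chi:=|\mathcal T|+N-k\le\zeta+(C_0-1)r\le\Lambda\zeta/4.$$
Let each point $j$ independently draw a label $c(j)$ from its row of $F$. By Lemma 2, the resulting scatter $\hat D$ has norm $O(\beta)$ with probability at least $0.99$. If $\chi\le0$ we are done, so assume $\chi\ge1$, whence $\Lambda\zeta\ge4$.

We dissolve cores with boosted probabilities, as Makarychev and Vakilian (2021) close centers in fair clustering. By (R2), $z_T|T|/2\le P(T,T^c)\le\gamma|T|$, so $\Lambda z_T\le1/50$. For each $T$ with $z_T>0$, make the following choices, independently of each other and of the labels.

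- *Mark* $T$ with probability $\Lambda z_T$.
- Draw $|T|$ independent pairs $(i,j)$, with probabilities proportional to $(W_T)_{ij}$.

A draw equals $(i,j)$ with probability at most $2(W_T)_{ij}/(z_T|T|)$. By (R0) and (R2), Lemma 3 applies to the vectors $a_i-a_j$ drawn for $T$, and it selects the *retained* pairs.

Let $Y$ be the sum of $[a_i-a_j]$ over the retained pairs of marked cores. Different cores contribute independent terms of norm $O(1)$, and
$$\mathbb EY\preceq2\Lambda\sum_T\mathcal E(W_T)\preceq2\Lambda\,\mathcal E(P)\preceq4\Lambda I.$$
By Lemma 2, $\|Y\|=O(\beta)$ with probability at least $0.99$.

Let $b=50(4+2\Lambda)$. Call a pair $(i,j)$ of a marked core *spoiled* if either of the following holds.

- (a) More than $b$ other pairs of marked cores have first entry $i$ or second entry $j$.
- (b) The label $c(j)$ is a marked core.

Condition on $T$ being marked, and consider one of its pairs. Each draw for $T$ has a given first entry with probability at most $2/|T|$, and likewise a given second entry. Given the pair $(i,j)$, the other draws for $T$ thus contribute at most 4 to the expected count in (a). The other cores cannot have first entry $i$, and they contribute at most $2\Lambda\sum_{i'}P_{i'j}=2\Lambda$. So (a) has probability at most $1/50$.

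By (2), $c(j)=T$ has probability at most $8\gamma$. By independence, $c(j)$ is another marked core with probability at most $1/50$. In total, the pair is spoiled with probability at most $1/20$.

Call a marked core $T$ *good* if at least $|T|/2$ of its pairs are retained and unspoiled, and at most $2|T|$ points have label $T$. Given that $T$ is marked, it is good unless one of these events occurs:

- fewer than $0.9|T|$ pairs are retained, which has probability at most $0.1$;
- more than $0.4|T|$ pairs are spoiled, which has probability at most $1/8$;
- more than $|T|$ outside points have label $T$, which has probability at most $4\gamma$ by (2).

So the number of good cores has mean at least $\Lambda\zeta/2$. It is at most the number of marked cores, so its second moment is at most $(\Lambda\zeta)^2+\Lambda\zeta\le2(\Lambda\zeta)^2$. By the Paley–Zygmund inequality, it is at least $\Lambda\zeta/4\ge\chi$ with probability at least $1/32$. This event and the bounds on $\hat D$ and $Y$ hold together with probability at least $1/32-0.02>1/100$.

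For each good $T$, distribute the points labelled $T$ among its retained unspoiled pairs, at most four per pair. Move a point $p$ that is given the pair $(i,j)$ to the cluster $c(j)$. By (b) this empties every good core, so at most $k$ clusters remain.

Finally, $c(p)=c(i)=T$, and
$$a_p-u_{c(j)}=(a_p-u_T)+(u_T-a_i)+(a_i-a_j)+(a_j-u_{c(j)}).$$
By (a), a point is the first entry of at most $b+1$ unspoiled pairs, and the second entry of at most $b+1$. The moved points therefore have scatter at most
$$4\big(\hat D+4(b+1)\hat D+4Y+4(b+1)\hat D\big),$$
and the other points have scatter at most $\hat D$. Both have norm $O(\beta)$, which gives outcome (ii). ∎

### B.3 Proof of Theorem 3

We reduce from minimum congestion set packing. Bhattacharya et al. (2014) proved a gap of the order below for this problem, assuming that NP has no subexponential algorithms. We follow their idea of one set per vertex and label, and use pairwise independent sampling and hashing to keep the reduction polynomial. The notation of this subsection is local, and logarithms are binary.

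**Lemma 5.** *Given $N$, nonempty sets $S_1,\dots,S_M\subseteq\{1,\dots,q\}$ and an integer $t$, with $N/2\le t\le M$ and $M,q\le N^{O(1)}$, put $B=\lfloor\log N/\log\log N\rfloor$. It is NP-hard to distinguish between:*

- *Yes: some $t$ of the sets are pairwise disjoint;*
- *No: among any $t$ of the sets, some $B$ have a common element.*

**Proof:** A label cover instance is a bipartite multigraph whose edges $e=(u,v)$ carry partial maps $\pi_e$ between labels. An edge is satisfied if $\pi_e$ maps the label of $u$ to the label of $v$. Dinur and Steurer (2014, Corollary 1.4 in the arXiv version) prove that, for every constant $c$, it is NP-hard to distinguish value 1 from value at most $(\log n)^{-c}$ on instances of size $n$ with at most $n$ labels.

Take $c=7$, replace each edge of normalized weight $w$ by $\lfloor n^2w\rfloor$ parallel edges, and put $N=n^2$. This at most doubles the value. For large $N$, we may thus assume that there are between $N/2$ and $N$ unweighted edges, that the labels lie in $\{1,\dots,N\}$, and that the value is either 1 or at most $\varepsilon=(\log N)^{-6}$.

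*Construction.* Make $\deg u$ *copies* of each left vertex $u$. Let $t$ be the total number of copies, which equals the number of edges. A label $a$ of $u$ is *admissible* if $\pi_e(a)$ is defined on all edges at $u$ and agrees on parallel edges. There is one set for each copy and admissible label. If some vertex with an edge has no admissible label, the value is not 1 and we answer No. Otherwise $M\ge t$. Each copy has a private element, which belongs to all of its sets.

A *slot* at a right vertex $v$ is an edge $e=(u,v)$ together with a copy of $u$. Let $\nu_v$ be the distribution on slots that chooses the edge uniformly and then the copy uniformly. Take a prime $p\in[N^2,2N^2]$. Choose a map $\psi_v$ from $\mathbb F_p$ to the slots under which a slot of probability $\nu$ has $\lfloor p\nu\rfloor$ or $\lceil p\nu\rceil$ preimages.

Let $R=32B^2$. For uniform $\xi,\xi'\in\mathbb F_p$, the slots $\psi_v(\xi+l\xi')$ with $1\le l\le R$ are pairwise independent. Since $p\nu\ge1$ for every slot, each has a distribution within a factor 2 of $\nu_v$.

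Create an element for every choice of

- $v,\xi,\xi'$;
- positions $1\le l_1<\dots<l_B\le R$;
- a modulus $w\le B^4$ and distinct residues $\rho_1,\dots,\rho_B$ modulo $w$.

The set of a copy and a label $a$ contains this element if, for some $i$, the slot $\psi_v(\xi+l_i\xi')$ consists of that copy and an edge $e$ with $\pi_e(a)\equiv\rho_i\pmod w$. The number of elements is $N^{O(1)}B^{O(B)}=N^{O(1)}$.

*Value 1.* For every copy, choose the set of its label in a satisfying labeling. All chosen labels project to the same label at $v$. So for any element at most one residue $\rho_i$ matches, and at most one chosen set contains it.

*Value at most $\varepsilon$.* Suppose $t$ sets are chosen and no element lies in $B$ of them. By the private elements, at least a $1/B$ fraction of the copies have a chosen set. Call these copies and their slots *active*, and fix one chosen label $a$ for each. The *opinion* of an active slot with edge $e$ is $\pi_e(a)$.

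Let $\alpha_v$ be the $\nu_v$-probability of being active. Let $\kappa_v$ be the probability that two independent slots are active and have the same opinion. Draw $v$ in proportion to its degree. The copy in a random slot is then uniform, so $\mathbb E\alpha_v\ge1/B$. Also $\mathbb E\kappa_v\le\varepsilon$, as one sees by labelling each $u$ from a random copy and each $v$ by the opinion of a random slot. Hence some $v$ has $\alpha_v-\kappa_v/(2B\varepsilon)\ge1/(2B)$. For this $v$,
$$\alpha_v\ge\frac1{2B},\qquad\kappa_v\le2B\varepsilon.$$

Among the $R$ sampled slots at $v$, the expected number of active ones is at least $8B$. By Chebyshev's inequality, fewer than $B$ are active with probability at most $\frac12$. Two are active with equal opinions with probability at most $4\binom R2\kappa_v\le4096B^5\varepsilon<\frac12$ for large $N$. So for some $\xi,\xi'$ there are $B$ active slots with distinct opinions. By admissibility, their copies are distinct.

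The product of the pairwise distances between these opinions is less than
$$N^{B^2}\le2^{B^4}\le\operatorname{lcm}(1,\dots,B^4),$$
where the last inequality is from Nair (1982). Thus some $w\le B^4$ divides none of these distances, and the opinions are distinct modulo $w$. The corresponding element lies in $B$ chosen sets, a contradiction. ∎

It remains to turn congestion into a spectral norm. We build one gadget per set, in which giving up a center costs variance along *every* coordinate of the set.

*Construction.* Work in $\mathbb R^{q+1}$ with basis $e_0,\dots,e_q$. Let $h$ be the power of two in $[q,2q)$, and let $(\epsilon_{lg})$ be a Hadamard matrix of order $h$. For $1\le s\le M$ and $1\le l\le h$, put $v_{sl}=\sum_{g\in S_s}\epsilon_{lg}e_g$. Orthogonality of the columns gives
$$\sum_{l=1}^h[v_{sl}]=h\sum_{g\in S_s}[e_g].\tag{3}$$

Let $L=8(q+1)hB$. Gadget $s$ consists of $h$ copies of the *hub* $o_s=sLe_0$, and $L$ copies of each distinct point $o_s+v_{sl}$, which we call an *anchor*. Distinct anchors are at distance at least 2. Let $k$ be the number of anchors plus $M-t$.

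*Yes case.* Put a center at every anchor, and at every hub except those of the $t$ disjoint sets. For those hubs, assign the $l$-th copy to $o_s+v_{sl}$. By (3) the scatter is at most $hI$, so $\mathrm{OPT}\le\sqrt h$.

*No case.* Suppose $\|A-C\|^2\le hB/4$. Every point is then at distance less than $L/2$ from its center, so no center serves two gadgets. Also
$$\|A-C\|_F^2\le(q+1)hB/4<L/16,$$
so every anchor has a copy whose center is within distance $\frac14$. Designate one such center per anchor. The designated centers are distinct, so there are at most $M-t$ other centers. Hence at least $t$ gadgets use only the designated centers of their own anchors.

Among these gadgets, some $B$ have sets with a common element $g$. Every anchor of these $B$ gadgets has $g$-th coordinate $\pm1$, while their hubs have $g$-th coordinate 0. So each of their $hB$ hub copies has a residual whose $g$-th coordinate is at least $\frac34$ in absolute value. Therefore $|(A-C)e_g|^2\ge9hB/16$, a contradiction. Thus $\mathrm{OPT}>\sqrt{hB}/2$.

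The two cases differ by a factor $\sqrt B/2$. Since $N/2\le k\le M(h+1)=N^{O(1)}$, we have $B=\Theta(\beta(k))$, which proves the theorem. ∎
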